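# Local Information Privacy with a Shared Bounded Prior: A Sharp Threshold for Many Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bounded-prior local information privacy (BP-LIP) limits how far one report can move an adversary's belief when the prior is only known to lie in a set $R$. We ask whether this guarantee extends to $N$ users who share the unknown prior, against an adversary who sees all reports and may hold any belief over $R$.**

We prove three results. First, for a finite alphabet and a compact convex $R$ with nonempty interior, there is a sharp threshold $\epsilon^*=\max_x\ln(b_x/a_x)$, where $[a_x,b_x]$ is the range of the probability of $x$. Above it, total utility grows linearly in $N$. Below it, the total utility of every local protocol, even a fully interactive one, is bounded independently of $N$. Second, for binary data exactly at a finite threshold, the optimal squared error for estimating the prior is $\Theta(1/\ln N)$ with interaction and $\Theta(1)$ without. Third, for priors within a factor $1\pm\delta$ of uniform, $\delta\le1/2$ and budgets $\epsilon\le\delta/2$, we determine the optimal utility up to absolute constants for every alphabet size and every $N$, with and without interaction.

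## I. Introduction

Local information privacy (LIP) bounds the ratio between an adversary's posterior and prior beliefs about a user's data [2], [4]. Since the prior is seldom known exactly, Jiang, Li and Tandon [1] introduced BP-LIP, which imposes the bound for every prior in a given range. They showed that the full range recovers local differential privacy (LDP), and they derived a binary mechanism in closed form. Following [2], they handle many users by solving each user's problem separately.

That reduction is valid against an adversary who is committed to one prior, because he regards the users as independent. However, the curator of [1] does not know which prior is correct. If he expresses his uncertainty as a distribution over the range, the other users' reports inform him about the prior, and hence about each individual.

**Example 1.** *Let $P_1=\Pr(X=1)\in[1/4,3/4]$ and $\epsilon=\ln2$. The mechanism of [1] flips each bit with probability $0.3$ and satisfies $\epsilon$-BP-LIP. Suppose the curator considers the two endpoints equally likely, and that in fact $P_1=3/4$. As $N$ grows he identifies $P_1$. For a user who reported $1$, his belief in $X=0$ then falls from $1/2$ to $1/8$, a factor of $e^{2\epsilon}$.*

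One might hope to repair this with more noise or adaptive queries. We show that in this example every local protocol that restores the factor $e^\epsilon$ has utility per user tending to zero.

Inference through a learned population distribution is the de Finetti attack of Kifer [5], and protection against a class of joint distributions is the subject of Pufferfish privacy [6]. Prior-to-posterior guarantees are known to be incompatible with utility under unrestricted background knowledge [7], [8]. The closest quantitative work is by Ghosh and Kleinberg [9], who bound the inferential leakage of differentially private mechanisms on correlated data and exhibit phase transitions in it. They do not optimize utility under an inferential constraint. A distribution over priors is also used in [10], to define average-case metrics for LDP. The follow-up [3] to [1] keeps a separate constraint for each prior.

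Unlike the impossibility results of [7], [8], ours depends on locality: the bound on total utility fails as soon as pairs of users can pool their data (Proposition 1). We are not aware of earlier tight utility bounds for this problem. Our contributions are the following.

(1) For compact convex sets of priors with nonempty interior, we find the exact budget below which local protocols have bounded total utility (Theorem 1).

(2) For binary data with $0<a<b<1$, we determine the optimal error for estimating the prior at and below this budget, up to constants depending on $[a,b]$ (Theorem 2).

(3) For near-uniform priors and small budgets, we give matching upper and lower bounds on utility in all parameters. They show a polynomial gap between interactive and non-interactive protocols (Theorem 3).

## II. Privacy Definitions

Let $\mathbb D=\{1,\dots,M\}$ with $M\ge2$. Throughout, $R$ is a compact convex set of distributions on $\mathbb D$ with nonempty interior in the simplex. Put

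$$a_x=\min_{P\in R}P_x,\qquad b_x=\max_{P\in R}P_x,\qquad \epsilon^*=\max_x\ln\frac{b_x}{a_x}\in(0,\infty].$$

**One User:** We first recall the notion of [1].

**Definition 1.** *A mechanism with input $X$ and output $Y$ satisfies $\epsilon$-BP-LIP if, for all $P\in R$, all $x$ and all $y$ of positive probability,*

$$e^{-\epsilon}P_x\le{\Pr}_P(X=x\mid Y=y)\le e^{\epsilon}P_x.$$

**Many Users:** A *belief* is a probability measure $\mu$ on $R$. Under $\Pr_\mu$, a prior $P$ is drawn from $\mu$, and then $X_1,\dots,X_N$ are drawn independently from $P$.

**Definition 2.** *A mechanism with input $(X_1,\dots,X_N)$ and output $T$ satisfies joint $\epsilon$-BP-LIP if, for all beliefs $\mu$, all $i,x$ and all $t$ of positive probability,*

$$e^{-\epsilon}{\Pr}_\mu(X_i=x)\le{\Pr}_\mu(X_i=x\mid T=t)\le e^{\epsilon}{\Pr}_\mu(X_i=x).\tag{1}$$

Since $R$ is convex, the adversary's prior for each user still lies in $R$, and the two definitions agree for $N=1$. The multi-user guarantee of [1] is (1) restricted to point masses $\mu$. We do not dispute that guarantee. Our question is how far it can be strengthened.

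## III. Multi-User Data Collection Model

### A. System and Threat Model

A *local protocol* begins with a public coin. In each round one user, determined by the transcript so far, publishes a message computed from her datum, her private coins and the transcript. Users may speak repeatedly. The coin and messages take finitely many values, and there are finitely many rounds. The protocol is *non-interactive* if each user sends one message, which does not depend on the other messages. The curator sees the whole transcript $T$.

By the standard rectangle property of communication protocols,

$$\Pr(T=t\mid x_1,\dots,x_N)=c(t)\prod_i f_i(t,x_i),$$

where $c(t)$ is the probability of the coin and $f_i$ is the probability that user $i$ produces her messages in $t$. This also holds for prefixes, and a new message changes only its sender's factor. We discard transcripts that are impossible for all data. Define

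$$L_t(P)={\Pr}_P(t),\qquad \ell_i^P(x)=\frac{f_i(t,x)}{\sum_{x'}P_{x'}f_i(t,x')},\qquad v_i^P=\ell_i^P-1,\qquad d_i=\ln\frac{\max_xf_i(t,x)}{\min_xf_i(t,x)}.$$

Thus $d_i$ is the LDP loss that user $i$ incurs on $t$, and $|\ln\ell_i^P(x)|\le d_i$. For distributions $P$ and $P+h$,

$${\Pr}_P(X_i=x\mid t)=P_x\ell_i^P(x),\qquad \frac{L_t(P+h)}{L_t(P)}=\prod_i\big(1+\langle h,v_i^P\rangle\big).\tag{2}$$

In particular, $\ln L_t$ is concave.

Suppose the protocol satisfies (1). By averaging, so does every prefix. Taking point masses in the interior of $R$, and then using continuity, gives

$$e^{-\epsilon}\le\ell_i^P(x)\le e^\epsilon\quad(P\in R),\qquad d_i\le2\epsilon.\tag{3}$$

Hence all factors $f_i$ are positive. For a set $I$ of users, $L_t(P)\prod_{i\in I}\ell_i^P(x)$ is the probability of $t$ when the users in $I$ hold $x$. It sums to one over $t$, so expanding the product gives

$$E_P\prod_{i\in I}v_i^P(x)=0\qquad(I\ne\emptyset).\tag{4}$$

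Our constructions use *sign reports*. Given $w\in[-1,1]^M$ and $0<\alpha\le1/2$, a user holding $x$ publishes $Y=\pm1$ with probability $(1\pm\alpha w(x))/2$. Such a report has $d_i\le3\alpha$.

### B. Problem Formulation

**Utility:** As in [1], the curator estimates each datum in mean square error (MSE), in the worst case over $R$. Encode $x$ by the unit vector $e_x$, and let $P^\circ$ be the point of $R$ of least Euclidean norm. Since $\langle P,P^\circ\rangle\ge\|P^\circ\|^2$ on $R$, the minimax estimate without reports is $P^\circ$, with MSE $\mathcal E_0=1-\|P^\circ\|^2$. The *total utility* is the improvement over this baseline:

$$G_N=\sup\Big[N\mathcal E_0-\max_{P\in R}\sum_{i=1}^NE_P\|e_{X_i}-\hat X_i(T)\|^2\Big].$$

We also consider the error in estimating the prior:

$$D_N=\inf\max_{P\in R}E_P\|\hat P(T)-P\|^2.$$

**Privacy:** Both optimizations range over all estimators and all local protocols satisfying joint $\epsilon$-BP-LIP, with $\epsilon>0$. The superscript "ni" restricts them to non-interactive protocols.

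We use two standard converse bounds. Under $P^\circ$ the posterior mean is the best estimator, so the utility of a protocol is at most

$$E_{P^\circ}\sum_{i,x}\big(P^\circ_x\,v_i^{P^\circ}(x)\big)^2.\tag{5}$$

Next, let $P,P+h\in R$ and $y_i=\langle h,v_i^P\rangle$. By (2)–(4), the divergence between the two transcript distributions is

$$\mathrm{KL}(P,P+h)=E_P\sum_i\big[y_i-\ln(1+y_i)\big]\asymp E_P\sum_iy_i^2,\tag{6}$$

with constants depending only on an upper bound for $\epsilon$. If this is at most $1/2$, Le Cam's two-point method and Pinsker's inequality show that every estimator of the prior has worst-case error at least $\|h\|^2/16$.

### C. Main Results

The first lemma shows that joint privacy limits the evidence that a transcript may carry about the prior. Its form parallels Birkhoff's contraction formula [11].

**Lemma 1.** *Let $t$ be a prefix of a joint $\epsilon$-BP-LIP protocol. Let $Q,Q'\in R$ have $r=Q_x/Q'_x\in(1,\infty)$, and put $Z=\ln(L_t(Q)/L_t(Q'))$. Suppose that for some user $i$ and real $\eta$, either*

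- *$Z\ge0$ and $\ell_i^Q(x),\ell_i^{Q'}(x)\ge e^{-\eta}$, or*
- *$Z\le0$ and $\ell_i^Q(x),\ell_i^{Q'}(x)\le e^{\eta}$.*

*Then*

$$\tanh\frac{|Z|}4\,\tanh\frac{\ln r}4\le\tanh\frac{\epsilon+\eta}4.$$

*Proof.* Put $\Lambda=e^Z$, and let $\mu$ give odds $s:1$ to $Q:Q'$, where $s=(\Lambda r)^{-1/2}$. The posterior-to-prior ratio of $X_i=x$ is

$$\frac{s\Lambda r\,\ell_i^Q(x)+\ell_i^{Q'}(x)}{s\Lambda+1}\cdot\frac{s+1}{sr+1}.$$

With both $\ell$'s replaced by $1$, this equals $F=(\sqrt{\Lambda r}+1)^2/(\sqrt\Lambda+\sqrt r)^2$, and

$$\tanh\frac{\ln F}4=\frac{(\sqrt\Lambda-1)(\sqrt r-1)}{(\sqrt\Lambda+1)(\sqrt r+1)}=\tanh\frac Z4\,\tanh\frac{\ln r}4.$$

By (1), $Fe^{-\eta}\le e^\epsilon$ in the first case and $Fe^\eta\ge e^{-\epsilon}$ in the second. □

The next lemma gives a sufficient condition.

**Lemma 2.** *Let $\epsilon^*<\infty$. Suppose that on every transcript of a local protocol, all $d_i\le\eta$ and $\max_R\ln L_t-\min_R\ln L_t\le\omega\le\infty$. Then the protocol satisfies joint BP-LIP with budget*

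$$\eta+\ln\big(1+(1-e^{-\omega})(e^{\epsilon^*}-1)\big).$$

*Proof.* The updated belief $\mu'$ satisfies $\mu'\ge e^{-\omega}\mu$, so its total variation distance from $\mu$ is at most $1-e^{-\omega}$. The means of $P_x$ under $\mu$ and $\mu'$ therefore differ by at most $(1-e^{-\omega})(b_x-a_x)$, and both are at least $a_x$. Finally, the posterior $\int P_x\ell_i^P(x)\,d\mu'$ is within a factor $e^\eta$ of the mean under $\mu'$. □

We can now locate the threshold.

**Theorem 1.** *Fix $R$ and $\epsilon$. Constants may depend on both.*

*(a) If $\epsilon>\epsilon^*$, then $G_N=\Theta(N)$ and $D_N=\Theta(1/N)$. Both rates are attained without interaction.*

*(b) If $\epsilon<\epsilon^*$, there is a constant $B$, independent of $N$, such that every transcript of every joint $\epsilon$-BP-LIP local protocol satisfies*

$$\sum_{i=1}^Nd_i^2\le B.$$

*Consequently $G_N=O(1)$ and $D_N=\Omega(1)$.*

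*Proof.* (a) By Lemma 2 with $\omega=\infty$, it suffices to keep $d_i\le\epsilon-\epsilon^*$. At this level, $M$-ary randomized response with its unbiased estimator gives $D_N=O(1/N)$. The bound $\Omega(1/N)$ holds even without privacy.

For $G_N$, use sign reports with a nonconstant $w\in\{\pm1\}^M$ and $3\alpha\le\epsilon-\epsilon^*$. Under $P$, the estimator $\hat X_i=P^\circ+cY_iw$ has MSE at most

$$\mathcal E_0-2c\alpha\big(1-\langle w,P\rangle\langle w,P^\circ\rangle\big)+c^2M.$$

Since $P^\circ$ has full support, $|\langle w,P^\circ\rangle|<1$. A small $c>0$ thus gains a constant per user. Also $G_N\le N$ trivially.

(b) Choose interior points $Q,Q'$ of $R$ and a symbol $x$ with $Q_x/Q'_x>e^\epsilon$. Choose $\rho>0$ and $r>e^\epsilon$ such that $Q+h\in R$ and $(Q+h)_x\ge rQ'_x$ for every $h=\rho(e_{x'}-e_{x''})$, including $h=0$. Put $\eta=(\ln r-\epsilon)/2$.

Consider a prefix on which *some* user has $d_i\le\eta$. Since $\epsilon+\eta<\ln r$, Lemma 1 gives $|\ln L_t(Q+h)-\ln L_t(Q')|\le\kappa$ for all these $h$, with a finite $\kappa=\kappa(r,\epsilon)$. By (2),

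$$\sum_j\langle h,v_j^Q\rangle^2\le-\sum_j\ln\big(1-\langle h,v_j^Q\rangle^2\big)=\ln\frac{L_t(Q)^2}{L_t(Q+h)L_t(Q-h)}\le4\kappa.$$

By (3), $d_j\le e^\epsilon\max_h|\langle h,v_j^Q\rangle|/\rho$. On such a prefix, therefore,

$$\sum_jd_j^2\le B_0:=4\kappa M^2e^{2\epsilon}/\rho^2.\tag{7}$$

Suppose $N\eta^2\ge B_0+4\epsilon^2$. We prove (7) for all prefixes by induction. Initially the sum is zero. If (7) holds, then after one more message the sum is at most $B_0+4\epsilon^2\le N\eta^2$, by (3). Hence some user still has $d_i\le\eta$, and (7) holds again. For the remaining, bounded values of $N$, the sum is at most $4\epsilon^2N$. This proves the existence of $B$.

Since $|v_i^P(x)|\le e^\epsilon d_i$, (5) gives $G_N=O(1)$. By (6), a fixed small $h$ at an interior prior has divergence at most $1/2$ for all protocols and all $N$. Hence $D_N=\Omega(1)$. □

A single symbol with $b_x/a_x>e^\epsilon$ thus limits what can be collected about all symbols. When $R$ is the whole simplex, $\epsilon^*=\infty$ and part (b) applies at every budget. The equivalence with LDP proved in [1] therefore does not extend to Definition 2.

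The utility bound in part (b) is caused by locality.

**Proposition 1.** *Suppose all $a_x>0$ and users may pool their data in pairs. Then for every $\epsilon>0$, joint $\epsilon$-BP-LIP is achievable with total utility $\Omega(N)$.*

*Proof.* Fix a nonconstant $w\in\{\pm1\}^M$ and $\alpha=1-e^{-\epsilon}$. A pair holding $(x,x')$ publishes a sign $Y$ with mean $\alpha(w(x)-w(x'))/2$. Under every $P$ the published signs are independent and uniform, so $\mu$ is never updated. Given $P$, each posterior-to-prior ratio lies in $[1-\alpha,1+\alpha]$. This proves (1).

For the first member $X$ of a pair, $E_P[Yw(X)]=\alpha(1-\langle w,P\rangle^2)/2$, which is bounded away from zero on $R$. The estimator $P^\circ+cYw$ with small $c>0$ gains a constant per pair. □

We next look at the threshold itself in the binary model of [1].

**Theorem 2.** *Let the data be binary with $P_1\in[a,b]$, $0<a<b<1$. For $0<\epsilon\le\epsilon^*$, put $m=\min\{N,1/(\epsilon^*-\epsilon)\}$. Then, with constants depending only on $a$ and $b$,*

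$$D_N\asymp\frac1{\ln(2+m)},\qquad D_N^{\rm ni}\asymp1.$$

*Proof.* See Appendix A. □

Theorem 1 does not say how large the bounded utility is. We determine it for

$$R_\delta=\{P:\ |MP_x-1|\le\delta\text{ for all }x\}.$$

**Theorem 3.** *Let $R=R_\delta$, $0<\delta\le1/2$ and $0<\epsilon\le\delta/2$. For all $M\ge2$ and $N\ge1$, up to absolute constants,*

$$G_N\asymp\frac{\epsilon^2}M\min\Big\{N,\ \frac{\sqrt N}{\delta^2},\ \frac M{\delta^4}\Big\},$$

$$G_N^{\rm ni}\asymp\frac{\epsilon^2}M\min\Big\{N,\ \frac{\sqrt N}{\delta^2},\ \frac{\sqrt M}{\delta^2},\ \frac{M^{1/3}}{\delta^{8/3}}\Big\}.$$

*Both rates are attained with at most one bit per user. The only interaction needed for the first is a stopping rule.*

*Proof.* See Appendix B. □

## IV. Illustration

Only a few users are needed for the failure in Example 1. If ones outnumber zeros by $k$ among all reports, the curator's posterior for $X=0$, for a user who reported $1$, is

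$$\frac{(3/2)^k/8+9/16}{(3/2)^k+1}.$$

At $k=3$ this is $0.225$, below the permitted $1/4$. Here $\epsilon^*=\ln3>\epsilon$, so Theorem 1(b) applies.

The threshold depends on relative uncertainty, whereas [1] measures uncertainty by $b-a$. A prevalence between 1% and 10% has $b-a=0.09$, but $\epsilon^*=\ln10\approx2.30$.

In Theorem 3, a single user contributes utility of order $\epsilon^2/M$, so the minimum can be read as an effective number of users. With interaction it has three regimes.

| Number of users | Effective number, up to constants |
|---|---|
| $N\le\delta^{-4}$ | $N$ |
| $\delta^{-4}\le N\le M^2\delta^{-4}$ | $\sqrt N/\delta^2$ |
| $N\ge M^2\delta^{-4}$ | $M/\delta^4$ |

In the last regime, interaction improves utility by a factor of order $\max\{\sqrt M\,\delta^{-2},\ M^{2/3}\delta^{-4/3}\}$.

## V. Conclusion

When users share an unknown prior, BP-LIP can be extended to adversaries who learn that prior at an additive cost of $\epsilon^*$. No local protocol with a budget below $\epsilon^*$ has utility that grows without bound. The critical rate for larger alphabets, sharp rates for non-uniform ranges, and versions of Definition 2 with a failure probability are not resolved here.

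## Appendix A: Proof of Theorem 2

Take $\mathbb D=\{0,1\}$, identify a prior with $\theta=P_1$, and put $\gamma=\epsilon^*-\epsilon$. After exchanging the labels if necessary, $\epsilon^*=\ln(b/a)$. Positive constants $c,C$ depend only on $a,b$ and may change between occurrences.

**A pointwise inequality.** Let $\lambda_i=\ln(f_i(t,1)/f_i(t,0))$, so $|\lambda_i|\le2\epsilon^*$. Then

$$Z:=\ln\frac{L_t(b)}{L_t(a)}=\sum_i\varphi(\lambda_i),\qquad\varphi(\lambda)=\ln\frac{1-b+be^\lambda}{1-a+ae^\lambda}.$$

On this range $\varphi(0)=0$ and $c\le\varphi'\le1$. For $\theta\in\{a,b\}$, the quantity $\ln\ell_i^\theta(1)=\lambda_i-\ln(1-\theta+\theta e^{\lambda_i})$ also vanishes at $\lambda_i=0$ and has derivative at least $c$.

Whenever $\lambda_iZ\ge0$, Lemma 1 therefore applies with $\eta=-c|\lambda_i|$:

$$\tanh\frac{|Z|}4\le\frac{\tanh\big((\epsilon^*-\gamma-c|\lambda_i|)/4\big)}{\tanh(\epsilon^*/4)}.$$

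The argument in the numerator must be nonnegative. Using the concavity of $\tanh$ on $[0,\infty)$ and $1-\tanh y\le2e^{-2y}$, we obtain

$$\gamma+|\lambda_i|\le Ce^{-|Z|/2}\qquad\text{whenever }\lambda_iZ\ge0.\tag{8}$$

**Interactive converse.** Some user has $\lambda_iZ\ge0$ and $|\lambda_i|\ge|Z|/N$. If $|Z|\ge1$, then (8) gives $1/m\le Ce^{-|Z|/2}$. Hence $|Z|\le C\ln(2+m)$ on every transcript, and $\mathrm{KL}(b,a)\le C\ln(2+m)$.

For the pair $(b,a)$, the variables in (6) are $y_i=e^{-\varphi(\lambda_i)}-1$. Thus $E_b\sum_iy_i^2\le C\ln(2+m)$. A second use of (6) gives

$$\mathrm{KL}\big(b,\ b-s(b-a)\big)\le Cs^2E_b\sum_iy_i^2,\qquad0\le s\le1.\tag{9}$$

Taking $s=c/\sqrt{\ln(2+m)}$ proves $D_N\ge c/\ln(2+m)$.

**Non-interactive converse.** Condition on the public coin. Let $\lambda_i^+\ge0$ and $-\lambda_i^-\le0$ be the extreme values of $\lambda_i$. Suppose $U=\sum_i\lambda_i^+\ge\sum_i\lambda_i^-$; the other case is symmetric.

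Without interaction, some transcript has $\lambda_i=\lambda_i^+$ for all $i$. It has $Z\ge cU$, so (8) gives $\max_i\lambda_i^+\le Ce^{-cU}$. Therefore

$$\sum_i\lambda_i^+\lambda_i^-\le CUe^{-cU}\le C.$$

Under $b$, each $y_i$ has conditional mean zero and lies in $[-C\lambda_i^+,C\lambda_i^-]$. Its conditional second moment is thus at most $C\lambda_i^+\lambda_i^-$. Hence $E_b\sum_iy_i^2\le C$, and (9) with constant $s$ gives $D_N^{\rm ni}\ge c$. The upper bound is trivial.

**Construction.** For bounded $m$, collect nothing. Otherwise let $n=\lfloor m\rfloor$ be large and put $\alpha^2=(\ln n)/(32n)$. Collect sign reports with $w(x)=2x-1$ from at most $n$ users, stopping as soon as $\alpha|\sum_iY_i|>(\ln n)/16$.

Up to a constant, $\ln L_t(\theta)=\sum_i\ln(1+\alpha Y_i(2\theta-1))$. Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$, its oscillation is at most

$$2\alpha\Big|\sum_iY_i\Big|+n\alpha^2\le\frac{\ln n}8+2\alpha+\frac{\ln n}{32}\le\frac{\ln n}4.$$

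For large $n$, Lemma 2 gives a budget of at most

$$3\alpha+\epsilon^*-(1-e^{-\epsilon^*})n^{-1/4}\le\epsilon^*-1/n\le\epsilon.$$

The drift of $\alpha\sum_iY_i$ is at most $n\alpha^2=(\ln n)/32$ in absolute value. By Hoeffding's maximal inequality, the barrier is crossed with probability at most $2n^{-1/64}$. In that case output $1/2$. Otherwise output $\frac12+\frac1{2n\alpha}\sum_iY_i$. Comparison with the unstopped sequence shows that the MSE for $\theta$ is at most $8/\ln n+2n^{-1/64}$. □

## Appendix B: Proof of Theorem 3

Here $P^\circ$ is the uniform distribution $u$. Put $K=M/\delta^2$. The two claimed rates equal $\epsilon^2/M^2$ times

$$\min\{NM,\ K\sqrt N,\ K^2\}\quad\text{and}\quad\min\{NM,\ K\sqrt N,\ K\sqrt M,\ K^{4/3}\}.\tag{10}$$

For the converses, write $v_i=v_i^u$, $S=\sum_iv_i$ and $W=E_u\sum_{i,x}v_i(x)^2$. By (5), the utility is at most $W/M^2$. By (3), $|v_i(x)|\le2\epsilon$, so $W\le4\epsilon^2NM$.

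**Step 1: Every transcript satisfies**

$$\|S\|_1\le64\epsilon K.\tag{11}$$

Let $h$ have zero sum and $\|h\|_\infty=\delta/M$. Replacing $h$ by $-h$ if necessary, assume $h_x=\delta/M$ for some $x$. The function $g(s)=\ln L_t(u+sh)$ is concave on $[-1,1]$, and $g'(0)=\langle h,S\rangle$.

Apply Lemma 1 with $\eta=\epsilon$ to $u+sh$ and $u+s'h$, for $(s,s')=(1,-1)$, $(\frac12,-1)$ and $(1,-\frac12)$. In each case $\ln r\ge2(r-1)/(r+1)\ge4\delta/3$. Hence

$$\tanh\frac{|g(s)-g(s')|}4\le\frac{\tanh(\epsilon/2)}{\tanh(\delta/3)}\le\frac{\epsilon}{0.66\,\delta}\le0.76.$$

Since $\operatorname{artanh}y\le y/0.76$ on $[0,0.76]$, each difference is at most $8\epsilon/\delta$. The chord slopes of $g$ on $[\frac12,1]$ and $[-1,-\frac12]$ are therefore at most $32\epsilon/\delta$ in absolute value. By concavity, so is $g'(0)$.

By scaling, $|\langle h,S\rangle|\le32\epsilon/\delta$ for every zero-sum $h$ with $\|h\|_\infty\le\delta/M$. Let $\sigma$ be the sign vector of $S$ and $\bar\sigma$ its average, and take $h=\frac\delta{2M}(\sigma-\bar\sigma\mathbf 1)$. Since $S$ has zero sum, (11) follows.

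**Step 2: Interactive converse.** By (4), the $v_i(x)$ are orthogonal for each $x$. Thus $W=E_u\|S\|_2^2\le(64\epsilon K)^2$.

The remaining bound is in the spirit of Burkholder's weak-type inequality [12]. We prove it with the complex product used in [13]. Fix $x$ and put $y_i=v_i(x)/(4\epsilon\sqrt N)$ and $V=\sum_iy_i^2\le1/4$. Write

$$\prod_i(1+\sqrt{-1}\,y_i)=Ae^{\sqrt{-1}\,\Theta},\qquad A=\prod_i(1+y_i^2)^{1/2},\quad\Theta=\sum_i\arctan y_i.$$

Then $1+0.47V\le\sqrt{1+V}\le A\le e^{1/8}\le1.14$ and $|\Theta|\le|\sum_iy_i|+V/6$. By (4), the product has mean one. Using $1-\cos\Theta\le|\Theta|$,

$$1=E[A\cos\Theta]\ge1+0.47\,EV-1.14\Big(E\Big|\sum_iy_i\Big|+\frac{EV}6\Big).$$

Hence $EV\le5E|\sum_iy_i|$, which means $E\sum_iv_i(x)^2\le20\epsilon\sqrt N\,E|S(x)|$. Summing over $x$ and using (11) gives $W\le1280\epsilon^2K\sqrt N$.

**Step 3: Non-interactive converse.** For a real matrix $\Delta$ with rows $\Delta_i$, let $\|\Delta\|_*=\max_{\sigma_i=\pm1}\|\sum_i\sigma_i\Delta_i\|_1$. Littlewood's inequalities [14] state that, for an absolute constant $C$,

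$$\sum_i\|\Delta_i\|_2\le C\|\Delta\|_*,\qquad\sum_{i,x}|\Delta_{ix}|^{4/3}\le C\|\Delta\|_*^{4/3}.$$

Run the protocol twice under $u$, with the same public coin and otherwise independently. Let $\Delta_i=v_i-v_i'$. Each $v_i$ has mean zero given the coin, so $E\sum_{i,x}\Delta_{ix}^2=2W$.

Exchanging any users' messages between the two runs gives two possible transcripts. Thus (11) implies $\|\Delta\|_*\le128\epsilon K$. Since $|\Delta_{ix}|\le4\epsilon$,

$$\sum_{i,x}\Delta_{ix}^2\le4\epsilon\sqrt M\sum_i\|\Delta_i\|_2=O(\epsilon^2K\sqrt M),$$

$$\sum_{i,x}\Delta_{ix}^2\le(4\epsilon)^{2/3}\sum_{i,x}|\Delta_{ix}|^{4/3}=O(\epsilon^2K^{4/3}).$$

Together with Step 2, this proves both converses.

**Step 4: A family of protocols.** Let $n\le N$ and $s\le M/2$ be powers of two with

$$s\max\{n,s\}\le K^2.\tag{12}$$

Let $H$ be an $n\times s$ submatrix of a Hadamard matrix of order $\max\{n,s\}$. Every submatrix of $H$ has operator norm at most $\sqrt{\max\{n,s\}}$. For $i\le n$ and $j\le s$, set $w_i(2j-1)=H_{ij}$ and $w_i(2j)=-H_{ij}$, with all other entries zero.

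User $i$, if asked, sends a sign report with $w_i$ and $\alpha=\epsilon/100$. Put $Y_i=0$ if she is not asked. We claim that the protocol satisfies joint $\epsilon$-BP-LIP provided that $\|H^\top Y\|_1\le3K$ always holds.

For $u+h\in R_\delta$, let $\xi_j=h_{2j-1}-h_{2j}$. Then $|\xi_j|\le2\delta/M$ and $\langle h,w_i\rangle=(H\xi)_i\in[-\delta,\delta]$. By (2) and (12),

$$\Big|\ln\frac{L_t(u+h)}{L_t(u)}\Big|\le\alpha|\langle H^\top Y,\xi\rangle|+\alpha^2\|H\xi\|_2^2\le\frac{6\alpha}\delta+\frac{4\alpha^2}{\delta^2}\le\frac\epsilon{16\delta}.$$

Since $e^{\epsilon^*}-1\le4\delta$, Lemma 2 with $\omega=\epsilon/(8\delta)$ gives a budget of at most $3\alpha+\epsilon/2\le\epsilon$, as claimed.

Use $\hat X_i=u+\alpha Y_iw_i/(2M)$ for an asked user and $\hat X_i=u$ otherwise. The latter has error exactly $\mathcal E_0$. In the protocols below, being asked is independent of $X_i$. Under any $P\in R_\delta$, the expected gain from an asked user is therefore

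$$\frac{\alpha^2}M{\Pr}_P(X_i\le2s)-\frac{\alpha^2s}{2M^2}\ge\frac{\alpha^2s}{2M^2}.\tag{13}$$

It remains to make $ns$ as large as (10). Rounding $n$ and $s$ down to powers of two preserves all constraints below and loses at most a factor of four.

**Step 5: Non-interactive construction.** Ask all $n$ users. If $ns\max\{n,s\}\le K^2$, then (12) holds and

$$\|H^\top Y\|_1\le\sqrt s\,\sqrt{\max\{n,s\}}\,\sqrt n\le K.$$

Let $p\le q$ be the two caps $N$ and $M/2$ in increasing order. Give the corresponding dimensions the values $p'=\min\{p,K^{2/3}\}$ and $q'=\min\{q,K/\sqrt{p'}\}$. Then $1\le p'\le q'$, $p'q'^2\le K^2$, and

$$p'q'\ge\min\{pq,\ K\sqrt p,\ K^{4/3}\}.$$

By (13), this attains the second rate in (10).

**Step 6: Interactive construction.** Take $n=\min\{N,K^2\}$ and $s=\min\{M/2,K/\sqrt n\}$, and then round. We have $s\sqrt n\le K$, which implies (12), and $ns$ is at least a constant times the first expression in (10).

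Ask the users in order, and stop as soon as $\|\sum_{i\le k}Y_iH_i\|_1>2K$. One report changes this norm by at most $s\le K$, so Step 4 gives privacy.

Under $P=u+h$, the unstopped sum is a martingale plus the drift $\alpha\sum_{i\le k}H_i\langle H_i,\xi\rangle$. The drift has $\ell_1$ norm at most

$$\alpha\,s\max\{n,s\}\frac{2\delta}M\le\frac{2\alpha K}\delta\le\frac K{100}.$$

The martingale has expected terminal $\ell_1$ norm at most $s\sqrt n\le K$. By Doob's maximal inequality, the barrier is crossed with probability at most $1/1.99<2/3$. Each of the $n$ users is thus asked with probability at least $1/3$. By (13), the utility is at least $\alpha^2ns/(6M^2)$, which attains the first rate in (10). □
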